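\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}

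\begin{document}

\title{Necessary and sufficient conditions for single module identifiability in linear dynamic networks with modulated noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a dynamic network is only partially excited and partially measured, the known graphical conditions for identifiability of a single module are either necessary or sufficient, and stationary noise provides at most as many excitation sources as there are sensors. This work obtains exact conditions when the disturbance variances depend, with unknown coefficients, on two known and persistently exciting scalar signals. The networks have arbitrary topology, unknown modules with prescribed minimum delays, and no algebraic loops. It is shown that second moments then generically separate all modulated disturbances, however many there are and however few signals are measured. If the input, the output and their out-neighbors are each excited or subject to such a disturbance, two path conditions are necessary and sufficient for the module to be generically determined up to finitely many candidates. Actuators at the input and the output then achieve this whenever any set of actuators does. If every node is excited or subject to such a disturbance, a third graphical condition, which involves the delays, completes a necessary and sufficient test for generic identifiability. The test covers all excitation and measurement patterns. The decision problem is coNP-complete when the disturbances follow the modulating signals with unknown lags.
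\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} interconnected systems are commonly modeled as networks whose vertices are signals and whose edges are transfer functions, called modules \cite{GW,VdH}. Often only one module is of interest, and only a few signals can be measured or excited. Before an estimation method is chosen, one has to know whether the available data determine this module.

This is the question of network identifiability \cite{Weerts}. Exact graphical conditions for generic identifiability are known when all nodes are excited \cite{HGB} or all nodes are measured \cite{ShiFull}. For partial excitation and measurement there are sufficient conditions \cite{BGH,Shi}, necessary conditions \cite{Shi,Cheng}, and a rank test for local identifiability \cite{LH}, which is a strictly weaker property \cite{Hansson}.

The starting point of this paper is the work of Shi, Cheng and Van den Hof \cite{Shi}, who use unmeasured noise as a source of excitation. They show that stationary noise can always be moved to the measured nodes without changing the modules or the measured spectrum. A stationary spectrum therefore reveals no more sources than there are sensors. For the transformed model they give four sufficient conditions, each of which requires a disconnecting set to be both excited and measured, possibly indirectly. They also observe that their necessary conditions are not sufficient, because the requirements on actuators and sensors are coupled.

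Noise levels, however, often vary with a recorded operating condition, such as a load or a mode of operation. We show that this variation removes the limit on the number of sources and allows the single module problem to be solved exactly. As in \cite{Shi}, only first and second moments are used, so the noise may be Gaussian. The purely stationary problem is not settled here.

Separating sources by changes of variance is a classical idea \cite{PC,Rigobon}, and known modulation is used in blind channel identification \cite{SG}. For an instantaneous mixture, the joint diagonalization of two covariance matrices separates at most as many sources as there are sensors. We apply it to entire impulse responses, where this bound disappears.

What remains is to recover a module from transfer vectors with unknown scales and labels. Static versions of this problem occur in causal inference, mostly for non-Gaussian noise \cite{Hoyer}. Conditions are known for entire acyclic models \cite{Adams}, for single effects in acyclic models with latent confounders \cite{Tramontano}, and for cyclic models whose latent variables have no observed parents \cite{Cycles}. Closest to our analysis is \cite{Dai}, where equivalence of two graphs with cycles and latent variables is characterized by permutations that preserve path ranks. Such permutations also appear below. We determine which of them are compatible with the delays and the measured excitations, and which of those change a given module.

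Section~\ref{sec:noise} shows what modulated noise reveals. Section~\ref{sec:path} characterizes identifiability up to finitely many candidates. Section~\ref{sec:exact} contains the main result, a necessary and sufficient graphical condition for generic identifiability, and analyzes its complexity. Actuator allocation and an explicit identification formula follow in Sections~\ref{sec:alloc} and \ref{sec:indirect}. The longer proofs are in the appendix.

\section{Preliminaries and problem formulation}
\subsection{Dynamic networks}
Let $\cG$ be a directed graph without self-loops on $\cW=\{1,\dots,L\}$. Each edge $k\to l$ has a known integer \emph{delay} $d_{lk}\ge0$. The sets $\cB,\cC,\cH\subseteq\cW$ contain the excited nodes, the measured nodes and the nodes with a modulated disturbance. They may overlap. The network model is
\begin{equation}\label{eq:model}
\begin{aligned}
w(t)&=G(q)w(t)+Rr(t)+v(t),\\
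w_\cC(t)&=Cw(t)+\eta(t),
\end{aligned}
\end{equation}
where $q$ is the shift operator, $R$ consists of the columns $\cB$ of the identity matrix, and $C$ consists of its rows $\cC$. The signals $r$ and $w_\cC$ are measured.

The disturbances are $v_k=H_k(q)e_k$ for $k\in\cH$, and $v_k=0$ otherwise. The variables $e_k(t)$ have zero mean, are uncorrelated over $k$ and $t$, and satisfy
\begin{equation}\label{eq:var}
\mathbb{E}\,e_k(t)^2=\lambda_{0k}+\lambda_{1k}s_1(t-\tau_k)+\lambda_{2k}s_2(t-\tau_k).
\end{equation}
The signals $s_1,s_2:\mathbb{Z}\to[-1,1]$ are known. The coefficients are unknown, with $\lambda_{0k}>|\lambda_{1k}|+|\lambda_{2k}|$. We treat the case of \emph{known lags}, where $\tau_k=0$ in every model, and the case of \emph{unknown lags}, where the $\tau_k$ are arbitrary unknown integers.

The process $\eta$ is zero-mean, stationary and uncorrelated with $e$, and is otherwise arbitrary and unknown. It accounts for sensor noise and for all stationary disturbances, whatever their correlation. A modulated source that acts on several nodes is represented by an additional unmeasured node.

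Let $\nu(F)$ be the relative degree of a rational function $F$, with $\nu(0)=\infty$. A real rational matrix $G$ is \emph{structured} if $\nu(G_{lk})\ge d_{lk}$ for each edge $k\to l$ and all other entries are zero. No nonzero module is assumed known.

\begin{assumption}\label{ass}
Throughout the paper:
\begin{enumerate}
\item[(a)] every directed cycle of $\cG$ has positive total delay;
\item[(b)] in a model, $G$ is structured, each $H_k$ is rational and monic, and $G$, $H_k$ and $T=(I-G)^{-1}$ are stable;
\item[(c)] if polynomials $a_1,a_2$ satisfy $a_1(q)s_1+a_2(q)s_2=0$, then $a_1=a_2=0$.
\end{enumerate}
\end{assumption}

Part (a) covers both feedthrough structures in \cite{Shi}: strictly proper modules, and absence of algebraic loops. It gives $\det(I-G(\infty))=1$ for every structured $G$. Part (c) is persistence of excitation. It holds, for instance, when $s_1,s_2$ are the indicators of two out of three operating modes and every finite sequence of modes occurs.

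\subsection{Model sets and identifiability}
The true model is parameterized by
\[
G_{lk}=z^{-d_{lk}}\frac{n_{lk}(z^{-1})}{m_{lk}(z^{-1})},\qquad H_k=\frac{n_k(z^{-1})}{m_k(z^{-1})}.
\]
The polynomials have arbitrary prescribed degrees, with $\deg m_k\ge1$, and $m_{lk},n_k,m_k$ have constant term one. The vector $\theta$ collects all other coefficients and the $\lambda_{ak}$. It ranges over the set $\Theta$ on which the stability and variance requirements hold.

Two models with the same $(\cG,d,\cB,\cC,\cH)$ are \emph{equivalent} if they have the same $CTR$ and the same covariance function of $w_\cC$.

\begin{definition}\label{def:id}
Module $G_{ji}$ is \emph{generically identifiable} if, for almost all $\theta\in\Theta$, all permitted lags and all $\eta$, every equivalent model has the same $G_{ji}$. It is \emph{finitely identifiable} if, with the same quantifiers, $G_{ji}$ takes finitely many values over the equivalent models.
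\end{definition}

As in \cite{HGB}, the orders of the equivalent models are not restricted. This plays the role of the openness assumption under which the necessary conditions of \cite{Shi} are stated.

\subsection{Problem formulation}
Given an edge $i\to j$, we seek conditions on $(\cG,d,\cB,\cC)$ that are necessary and sufficient for each of the two properties in Definition~\ref{def:id}.

\subsection{Notations and definitions}
The out-neighbors of $k$ in $\cG$ form the set $\cN_k^+$. A single vertex counts as a path, and $b_{\cS\to\cY}$ is the maximum number of vertex disjoint paths from $\cS$ to $\cY$. A rational function $F$ is \emph{biproper} if $\nu(F)=0$. A tilde marks the objects of a second model.

Let $\bt_k$ and $\bu_k$ be the $k$th columns of $CT$ and $C$. Thus $\bu_k=0$ for $k\notin\cC$. For a structured $G$, the $\bt_k$ are the unique solution of
\begin{equation}\label{eq:col}
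\bt_k=\bu_k+\sum_{l\in\cN_k^+}G_{lk}\bt_l,\qquad k\in\cW.
\end{equation}
A structured $G$ is \emph{regular} if the coefficients of $z^{-d_{lk}}$ in its modules are algebraically independent over $\mathbb{Q}$. This holds for almost all $\theta$.

\section{Modulated noise as excitation}\label{sec:noise}
A measured excitation at node $k$ reveals $\bt_k$. To see what a modulated disturbance reveals, put
\[
\bp_k=z^{-\tau_k}H_k\bt_k=\sum_n\bp_k[n]z^{-n}
\]
and, for $a=1,2$,
\begin{equation}\label{eq:K}
K_a[n,n']=\sum_{k\in\cH}\lambda_{ak}\,\bp_k[n]\bp_k[n']^\top .
\end{equation}
By \eqref{eq:model} and \eqref{eq:var}, the covariance of $w_\cC(t)$ and $w_\cC(t+m)$ is
\begin{equation}\label{eq:cov}
\Sigma(m)+\sum_{a=1}^2\sum_n K_a[n,n+m]\,s_a(t-n),
\end{equation}
where $\Sigma(m)$ does not depend on $t$. A stationary spectrum contains only the sums along the diagonals of such an array. Modulation exposes the entire array, whose rank is not bounded by $|\cC|$.

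\begin{theorem}\label{thm:noise}
\begin{enumerate}
\item For almost all $\theta$, all permitted lags and all $\eta$, every equivalent model satisfies
\begin{equation}\label{eq:match}
\tilde\bt_k=\bt_k\ \ (k\in\cB),\quad
\tilde\bt_k=\gamma_k\bt_{\pi(k)}\ \ (k\in\cH\setminus\cB)
\end{equation}
for a permutation $\pi$ of $\cH\setminus\cB$ and nonzero rational functions $\gamma_k$. If the lags are known, the $\gamma_k$ are biproper.
\item Conversely, consider any model and a structured $\tilde G$ that satisfies \eqref{eq:match}, with biproper $\gamma_k$ if the lags are known. If all finite poles of $\tilde G$, $\tilde T$ and the $1/\gamma_k$ lie in the open unit disc, then $\tilde G$ belongs to an equivalent model.
\end{enumerate}
\end{theorem}

Each modulated disturbance, also at an unmeasured node, thus acts as an actuator with unknown dynamics and unknown location. The next section deals with the unknown dynamics, and Section~\ref{sec:exact} with the unknown locations.

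\section{Path-based conditions}\label{sec:path}
Define two sets, related to the input and the output of $G_{ji}$:
\begin{itemize}
\item $\cP=\cN_i^+\setminus\{j\}$ if $i\in\cB$, and $\cP=(\cN_i^+\cup\{i\})\setminus\{j\}$ otherwise;
\item $\cQ=\emptyset$ if $j\in\cB$, and $\cQ=\cN_j^+$ otherwise.
\end{itemize}

\begin{theorem}\label{thm:finite}
Suppose that $\cP\cup\cQ\cup\{j\}\subseteq\cB\cup\cH$. Then $G_{ji}$ is finitely identifiable if and only if
\begin{align}
b_{\cP\cup\{j\}\to\cC}&=b_{\cP\to\cC}+1,\label{eq:P}\\
b_{\cQ\cup\{j\}\to\cC}&=b_{\cQ\to\cC}+1.\label{eq:Q}
\end{align}
The two conditions are necessary for every choice of $\cH$.
\end{theorem}

The test consists of four maximum flow computations. It involves no search over disconnecting sets or subsets of signals. To describe the finitely many candidates, we introduce a graph in which all known vectors are vertices.

The \emph{extended graph} $\hat\cG$ has the vertex set $\hat\cW=\cW\cup\{k^\circ:k\in\cC\}$ and is obtained from $\cG$ as follows.
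\begin{itemize}
\item For $k\in\cC\setminus\cB$, add an edge $k\to k^\circ$ with module $1$ and delay $0$. Call $k^\circ$ a \emph{terminal} and put $\bt_{k^\circ}=\bu_k$.
\item For $k\in\cC\cap\cB$, let the out-going edges of $k$ start at $k^\circ$ instead. Call $k$ a terminal and put $\bt_{k^\circ}=\bt_k-\bu_k$.
\end{itemize}
With $\hat G$ the module matrix of $\hat\cG$, \eqref{eq:col} becomes
\begin{equation}\label{eq:ext}
\bt_x=\sum_{x\to y}\hat G_{yx}\bt_y\quad\text{for each non-terminal }x.
\end{equation}
The vectors of the \emph{fixed vertices} $\cF=\cB\cup\{k^\circ:k\in\cC\}$ are known from $CTR$.

For $\cS\subseteq\hat\cW$, let $b(\cS)$ be the maximum number of vertex disjoint paths in $\hat\cG$ from $\cS$ to the terminals, and let
\[
\cl\cS=\{x\in\hat\cW: b(\cS\cup\{x\})=b(\cS)\}.
\]
Stopping paths at their first measured node shows that $b(\cS)=b_{\cS\to\cC}$ for $\cS\subseteq\cW$. Hence \eqref{eq:P} and \eqref{eq:Q} say that $j\notin\cl\cP$ and $j\notin\cl\cQ$.

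The following lemma is a version of the graphical description of the structure at infinity in \cite{Woude}.

\begin{lemma}\label{lem:minor}
For a structured $G$, the vectors of the terminals form a basis. Write the vectors $\bt_x$, $x\in\cS$, in this basis, and take the minor given by a set $\cY$ of $|\cS|$ terminals. The minor is zero if there are no $|\cS|$ vertex disjoint paths from $\cS$ to $\cY$. If there are such paths and $G$ is regular, its relative degree is their least possible total delay. In particular, these vectors have rank at most $b(\cS)$, with equality if $G$ is regular.
\end{lemma}

For regular $G$, therefore, $x\in\cl\cS$ means that $\bt_x$ is spanned by the vectors of $\cS$. If $h\notin\cl\cS$ and $x\in\cl(\cS\cup\{h\})$, define the scalar $[x:h\,|\,\cS]$ by
\[
\bt_x-[x:h\,|\,\cS]\,\bt_h\in\operatorname{span}\{\bt_y:y\in\cS\}.
\]

By \eqref{eq:col}, $i\notin\cB\cup\cC$ implies $j\in\cl\cP$, and $j\notin\cB\cup\cC$ implies $j\in\cl\cQ$. So \eqref{eq:P} and \eqref{eq:Q} contain the requirement of \cite[Lemma~1]{Shi} that both ends of the module be excited or measured. Under these conditions, put $\alpha=i^\circ$ if $i\in\cC$ and $\alpha=i$ otherwise. Put $\beta=j$ if $j\in\cB$ and $\beta=j^\circ$ otherwise. Both $\alpha$ and $\beta$ are fixed vertices.

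\begin{lemma}\label{lem:formula}
Let $G$ be regular and let a structured $\tilde G$ satisfy \eqref{eq:match}. Extend $\pi$ by the identity on $\cF$, and put $\cU=\cF\cup\cH$. Then $b(\pi\cS)=b(\cS)$ for all $\cS\subseteq\cU$. If moreover \eqref{eq:P} and \eqref{eq:Q} hold and $\cP\cup\cQ\cup\{j\}\subseteq\cU$, then $\tilde G_{ji}$ equals
\begin{equation}\label{eq:f}
f(\pi)=\pm\frac{[\alpha:\pi(j)\,|\,\pi\cP]}{[\beta:\pi(j)\,|\,\pi\cQ]},
\end{equation}
with the plus sign if and only if $i\in\cB$. In particular, $G_{ji}=f(\mathrm{id})$.
\end{lemma}

\section{Necessary and sufficient graphical conditions}\label{sec:exact}
In this section $\cB\cup\cH=\cW$. Two questions remain: which permutations occur in \eqref{eq:match}, and which of them change the value of \eqref{eq:f}.

\subsection{Admissible relabelings}
A \emph{relabeling} is a pair $(\pi,\ell)$, where $\pi$ is a permutation of $\hat\cW$ that is the identity on $\cF$, and the \emph{offsets} $\ell\in\mathbb{Z}^{\hat\cW}$ vanish on $\cF$. If the lags are known, we require $\ell=0$.

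For a non-terminal $x$, let $\cA_x$ consist of $x$ and its out-neighbors in $\hat\cG$, and put $d_{xx}=0$. An \emph{$x$-linking} consists of a subset $\cS\subseteq\cA_x$ and $|\cS|$ vertex disjoint paths from $\pi\cS$ to the terminals. Its cost is
\[
\text{total delay of the paths}+\sum_{y\in\cS}(\ell_y+d_{yx}).
\]
It is \emph{optimal} if $|\cS|$ is maximal and, subject to this, the cost is minimal. A vertex $y\in\cA_x$ is \emph{dispensable at $x$} if $y\notin\cS$ in some optimal $x$-linking. This can be checked by minimum cost flow computations.

\begin{definition}\label{def:adm}
A relabeling is \emph{admissible} if every non-terminal $x$ is dispensable at $x$, and $k^\circ$ is dispensable at $k$ for every $k\in\cC\setminus\cB$.
\end{definition}

\begin{lemma}\label{lem:real}
Let $G$ be regular. A relabeling $(\pi,\ell)$ is admissible if and only if some structured $\tilde G$ satisfies \eqref{eq:match} with this $\pi$ and with $\nu(\gamma_k)=\ell_k$.
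\end{lemma}

\subsection{Main result}
\begin{definition}\label{def:pres}
A permutation $\pi$ \emph{preserves the edge} $i\to j$ if $\pi(\cl\cQ)=\cl\cQ$ and, in the case $\cP\not\subseteq\cl\cQ$, also
\[
\pi(\cl\cP)=\cl\cP,\qquad \pi(j)\in\cl\big(\{j\}\cup(\cl\cP\cap\cl\cQ)\big).
\]
\end{definition}

\begin{lemma}\label{lem:inv}
Let $G$ be regular and let \eqref{eq:P} and \eqref{eq:Q} hold. Let $\pi$ be a permutation of $\hat\cW$ that is the identity on $\cF$ and satisfies $b(\pi\cS)=b(\cS)$ for all $\cS$. Then $f(\pi)=f(\mathrm{id})$ if and only if $\pi$ preserves the edge $i\to j$.
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that $\cB\cup\cH=\cW$. With known as well as with unknown lags, $G_{ji}$ is generically identifiable if and only if
\begin{enumerate}
\item $b_{\cP\cup\{j\}\to\cC}=b_{\cP\to\cC}+1$;
\item $b_{\cQ\cup\{j\}\to\cC}=b_{\cQ\to\cC}+1$;
\item the permutation of every admissible relabeling preserves the edge $i\to j$.
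\end{enumerate}
\end{theorem}

The sets $\cB$ and $\cC$ are arbitrary, so this one statement covers the four measurement situations that are distinguished in \cite{Shi}. For $\cB=\cW$ only the identity remains, and the theorem reduces to the path condition for full excitation \cite{HGB}. The following examples have $\cB=\emptyset$ and $\cH=\cW$.

\begin{example}\label{ex:parallel}
Take the edges $i\to j$ and $i\to k_m$, $k_m\to j$, $k_m\to c_m$ for $m=1,\dots,n$, with $\cC=\{i,j,c_1,\dots,c_n\}$. If only measured excitations are used, \cite[Lemma~1]{Shi} requires actuators at $i$ and at every $k_m$.

With modulated noise no actuator is needed. Here $\cP=\{i,k_1,\dots,k_n\}$ and $\cQ=\emptyset$, and conditions 1) and 2) hold. Comparing the zero patterns of the vectors in \eqref{eq:match} shows that $\pi$ fixes $j$ and every $c_m$, then every $k_m$, and then $i$. Hence $G_{ji}$ is generically identifiable.
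\end{example}

\begin{example}
This is a dynamic version of the confounded pair in \cite{Hoyer}. Take $i\to j$ and $h\to i$ with delay one, $h\to j$ with delay $d\ge1$, and $\cC=\{i,j\}$. Conditions 1) and 2) hold, and
\[
\bt_i=\bu_i+G_{ji}\bu_j,\quad
\bt_h=G_{ih}\Big(\bu_i+\Big(G_{ji}+\frac{G_{jh}}{G_{ih}}\Big)\bu_j\Big).
\]
The only other candidate for the module is $G_{ji}+G_{jh}/G_{ih}$. It arises by exchanging $i$ and $h$, and it requires $\ell_i=-1$ and $d\ge2$. In that case $\ell_h=1$ completes an admissible relabeling. Thus $G_{ji}$ is generically identifiable if and only if the lags are known or $d=1$. The topology alone does not decide the question.
\end{example}

\subsection{Complexity of the test}
If the lags are known and all delays are positive, evaluating \eqref{eq:match} at $z=\infty$ shows that $\pi$ fixes every measured node. Condition 3) then concerns only the permutations of $\cW\setminus(\cB\cup\cC)$, each of which is tested in polynomial time. With unknown lags, no polynomial-time condition can replace it unless $\mathrm{P}=\mathrm{NP}$.

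\begin{theorem}\label{thm:hard}
For $\cB\cup\cH=\cW$ and unknown lags, deciding whether $G_{ji}$ is generically identifiable is coNP-complete. This remains true for acyclic graphs in which all delays equal one.
\end{theorem}

\section{Actuator allocation for identifiability}\label{sec:alloc}
The synthesis approaches of \cite{Shi} excite an entire disconnecting set, whose size grows with the number of parallel paths. For finite identifiability under modulated noise, two actuators are always enough.

\begin{corollary}
Let $\cN_i^+\subseteq\cH$ and fix $\cC$. If $G_{ji}$ is finitely identifiable for some $\cB$, then it is finitely identifiable for $\cB=\{i,j\}$.
\end{corollary}
\begin{proof}
For every $\cB$, the set $\cP$ contains $\cN_i^+\setminus\{j\}$. By Lemma~\ref{lem:minor}, the necessary condition \eqref{eq:P} remains valid when $\cP$ is replaced by a subset. The subsets $\cN_i^+\setminus\{j\}$ and $\emptyset$ give the two conditions of Theorem~\ref{thm:finite} for $\cB=\{i,j\}$.
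\end{proof}

Further actuators serve only to decide between finitely many candidates. When $\cB\cup\cH=\cW$, Theorem~\ref{thm:main} states exactly which placements do so.

\section{An indirect identification method}\label{sec:indirect}
By \eqref{eq:cov}, the arrays $K_a$ are the coefficients of a linear regression of the covariances on $s_1$ and $s_2$. Under the parallel path and loop condition of \cite{Dankers}, the module is an explicit function of $K_1$.

\begin{proposition}
Let the lags be known and all delays be positive. Let $i,j\in\cC\subseteq\cH$ and $\lambda_{1k}\neq0$ for $k\in\cC$. Suppose that every path from $i$ to $j$ other than the edge has a measured internal vertex, and that every cycle through $j$ contains another measured vertex. Then $N(z)=\sum_nK_1[n,0]z^{-n}$ is invertible, and
\[
G_{ji}=-\frac{(N^{-1})_{ji}}{(N^{-1})_{jj}}.
\]
\end{proposition}
\begin{proof}
Here $\bp_k[0]=\bu_k$, so $N=CTC^\top\diag(\lambda_{1k}H_k)_{k\in\cC}$. With $\cZ=\cW\setminus\cC$, the inverse of $CTC^\top$ is the Schur complement
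\[
I-G_{\cC\cC}-G_{\cC\cZ}(I-G_{\cZ\cZ})^{-1}G_{\cZ\cC}.
\]
By the assumption on paths and cycles, the last term vanishes in the positions $(j,i)$ and $(j,j)$.
\end{proof}

The formula needs no actuator and no genericity. It is unaffected by $\eta$ and by the disturbances at unmeasured nodes, which would otherwise act as confounding variables.

\section{Conclusion}
Two known signals that modulate the noise levels turn each modulated disturbance into an excitation source, regardless of the number of sensors. For networks without algebraic loops in which every node is excited or carries such a disturbance, this gives a necessary and sufficient graphical condition for generic identifiability of a single module. Two path conditions exclude infinite ambiguities, and a condition on delay-compatible relabelings excludes the finite ones. The analysis does not cover known nonzero modules. For uniqueness, it also does not cover nodes that are neither excited nor subject to a modulated disturbance.

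\appendix
\section*{Proof of Theorem~\ref{thm:noise}}
1) For fixed $m$, the sequence $n\mapsto K_a[n,n+m]$ vanishes for sufficiently negative $n$, decays exponentially, and eventually satisfies a linear recurrence. It is therefore the impulse response of a rational filter. Subtracting \eqref{eq:cov} for two equivalent models shows, entry by entry, that $F_1(q)s_1+F_2(q)s_2$ is constant, where $F_a$ is the difference of the two filters. Multiply by $q-1$ and by a common denominator. Assumption~\ref{ass}(c) gives $F_1=F_2=0$, so $\tilde K_a=K_a$ for $a=1,2$.

Nodes without a path to $\cC$ have zero vectors in both models and can be left out. For the other nodes in $\cH$ and almost all $\theta$, the $\lambda_{1k}$ are nonzero, the ratios $\lambda_{2k}/\lambda_{1k}$ are distinct, and each $\bp_k$ has a nonzero pole, coming from $H_k$, that no other $\bp_l$ has. In particular, the $\bp_k$ are linearly independent over $\mathbb{R}$.

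Stack the coefficients of each $\bp_k$ into one infinite column of a matrix $V$, and put $\Lambda_a=\diag(\lambda_{ak})$. Then
\[
V\Lambda_aV^\top=\tilde V\tilde\Lambda_a\tilde V^\top,\qquad a=1,2.
\]
For $a=1$, the column space of the left side is that of $V$. As $\tilde V$ has the same number of columns, $\tilde V=VU$ for an invertible real $U$, and $U\tilde\Lambda_aU^\top=\Lambda_a$. Hence
\[
\Lambda_2\Lambda_1^{-1}=U\tilde\Lambda_2\tilde\Lambda_1^{-1}U^{-1}.
\]
The columns of $U$ are thus eigenvectors of a diagonal matrix with distinct entries. Therefore $\tilde\bp_k=c_k\bp_{\sigma(k)}$ for a permutation $\sigma$ and nonzero constants $c_k$. So $\tilde\bt_k$ is a nonzero rational multiple of $\bt_{\sigma(k)}$. With known lags the factor is $c_kH_{\sigma(k)}/\tilde H_k$, which is biproper.

Equality of $CTR$ gives $\tilde\bt_k=\bt_k$ on $\cB$. For $k\notin\cB$, let $\pi(k)$ be the first of $\sigma(k),\sigma^2(k),\dots$ that is not in $\cB$. Multiplying the factors along this sequence gives \eqref{eq:match}.

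2) For $k\in\cH\setminus\cB$, let $c_kz^{-\ell_k}$ be the leading term of $\gamma_k$ at infinity. Put
\[
\tilde H_k=\frac{c_kz^{-\ell_k}H_{\pi(k)}}{\gamma_k},\quad
\tilde\tau_k=\tau_{\pi(k)}-\ell_k,\quad
\tilde\lambda_{ak}=\frac{\lambda_{a\pi(k)}}{c_k^2}
\]
for $a=0,1,2$. Keep $\eta$ and the disturbances on $\cB$. Then $\tilde H_k$ is monic and stable, and $\tilde\bp_k=c_k\bp_{\pi(k)}$. The covariance function and $CTR$ are unchanged.

\section*{Proof of Lemma~\ref{lem:minor}}
By Assumption~\ref{ass}(a), $\det(I-\hat G)$ equals one at infinity. By \eqref{eq:ext}, each $\bt_x$ is a combination of the vectors of the terminals, with coefficients taken from column $x$ of $(I-\hat G)^{-1}$. There are $|\cC|$ terminals and $CT$ has rank $|\cC|$, so these vectors form a basis.

By Jacobi's identity, the minor in question is, up to sign, a complementary minor of $I-\hat G$ divided by $\det(I-\hat G)$. The expansion of the complementary minor has one term for each vertex disjoint family consisting of $|\cS|$ paths from $\cS$ to $\cY$ and possibly some cycles. Up to sign, the term is the product of the modules in the family. Different families give different monomials, since $\cS$ and $\cY$ determine which edges $k\to k^\circ$ are used.

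Give each module its delay as a weight. If $G$ is regular, a nonzero polynomial over $\mathbb{Q}$ in the modules has relative degree equal to the least weight of its monomials. Indeed, the corresponding coefficient is a nonzero polynomial in algebraically independent numbers. Since cycles only add delay, the lemma follows. The argument also shows that the modules of a regular $G$ are algebraically independent over $\mathbb{Q}$.

\section*{Proof of Lemma~\ref{lem:formula}}
By \eqref{eq:match}, $\tilde\bt_x=\bt_x$ on $\cF$. For $\cS\subseteq\cU$, the vectors $\tilde\bt_x$, $x\in\cS$, therefore have rank $b(\pi\cS)$. By Lemma~\ref{lem:minor} applied to $\tilde G$, this rank is at most $b(\cS)$. As $\pi$ has finite order, iteration gives $b(\pi\cS)=b(\cS)$.

Consequently, $\pi(j)$ lies neither in $\cl(\pi\cP)$ nor in $\cl(\pi\cQ)$. The equations \eqref{eq:col} of $\tilde G$ at $i$ and $j$ give
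\begin{align*}
\pm\bt_\alpha-\tilde G_{ji}\tilde\bt_j&\in\operatorname{span}\{\tilde\bt_k:k\in\cP\},\\
\bt_\beta-\tilde\bt_j&\in\operatorname{span}\{\tilde\bt_k:k\in\cQ\},
\end{align*}
where the second statement is trivial if $j\in\cB$. Substitute \eqref{eq:match}, with $\gamma_j=1$ if $j\in\cB$. The numerator in \eqref{eq:f} is then $\pm\tilde G_{ji}\gamma_j$ and the denominator is $\gamma_j$.

\section*{Proof of Theorem~\ref{thm:finite}}
Sufficiency follows from Theorem~\ref{thm:noise} and Lemma~\ref{lem:formula}, since there are finitely many permutations.

For necessity, let $G$ be regular. If \eqref{eq:P} fails, put $\cS=\cP$. If only \eqref{eq:Q} fails, put $\cS=\cQ$. In both cases $\bt_j=\sum_{k\in\cS}c_k\bt_k$ with rational $c_k$. Set $c_k=0$ for $k\notin\cS$. Choose $F\ne0$ such that $F$ and all $Fc_k$ are stable and have relative degree greater than every delay. Let $\varepsilon$ be real.

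In the first case, put $\gamma_i=1+\varepsilon Fc_i$, which is $1$ if $i\in\cB$. Then
\[
\gamma_i\bt_i=\bu_i+(G_{ji}+\varepsilon F)\bt_j+\!\!\sum_{k\in\cN_i^+\setminus\{j\}}\!\!(G_{ki}-\varepsilon Fc_k)\bt_k .
\]
Take these coefficients as the out-going modules of $i$, and divide its in-coming modules by $\gamma_i$. By \eqref{eq:col}, this multiplies $\bt_i$ by $\gamma_i$ and changes no other column. The new module is $G_{ji}+\varepsilon F$.

In the second case $\bt_j\ne0$, so $\cQ\neq\emptyset$ and $j\notin\cB$. With $\gamma_j=1+\varepsilon F$,
\[
\gamma_j\bt_j=\bu_j+\sum_{k\in\cN_j^+}(G_{kj}+\varepsilon Fc_k)\bt_k .
\]
The same modification at $j$ gives the new module $G_{ji}/\gamma_j$.

For small $\varepsilon$, the scaling factor is monic with a stable inverse, and $\tilde G$ is structured and stable. So is $\tilde T$ stable, by the small gain theorem. Theorem~\ref{thm:noise} with $\pi=\mathrm{id}$ gives equivalent models with infinitely many values of the module.

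\section*{Proof of Lemma~\ref{lem:real}}
For a non-terminal $x$ and $y\in\cA_x$, put
\[
\mathbf{a}_{xy}=z^{-\ell_y-d_{yx}}\bt_{\pi(y)} .
\]
We claim that $y$ is dispensable at $x$ if and only if
\begin{equation}\label{eq:lattice}
\mathbf{a}_{xy}=\sum_{y'\in\cA_x\setminus\{y\}}c_{y'}\mathbf{a}_{xy'}\quad\text{with proper }c_{y'}.
\end{equation}
Form the matrix of these vectors in the basis of Lemma~\ref{lem:minor}. By that lemma, the sets $\cS$ of the optimal $x$-linkings are the column sets of the nonzero minors of maximal size that have least relative degree. If such a minor avoids column $y$, Cramer's rule gives \eqref{eq:lattice}. Conversely, under \eqref{eq:lattice} every minor that uses column $y$ is a combination, with proper coefficients, of minors that avoid it. The least relative degree is then attained without $y$. This proves the claim.

Suppose that $\tilde G$ exists. Its equation \eqref{eq:ext} at $x$ is a linear relation among the $\mathbf{a}_{xy}$ with proper coefficients. The coefficient of $\mathbf{a}_{xx}$ is biproper, and so is that of $\mathbf{a}_{xx^\circ}$ if $x\in\cC\setminus\cB$. By the claim, the relabeling is admissible.

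Conversely, suppose that it is admissible. For each non-terminal $x$ there is a relation $\sum_yc_{xy}\mathbf{a}_{xy}=0$ with proper coefficients and biproper $c_{xx}$. For $x\in\cC\setminus\cB$ there is also one with biproper $c_{xx^\circ}$. One of these two, or their sum, has both coefficients biproper, and we use that one. Define
\[
\gamma_x=\begin{cases}-z^{-\ell_x}c_{xx}/c_{xx^\circ},&x\in\cC\setminus\cB,\\ z^{-\ell_x},&\text{otherwise},\end{cases}
\]
and $\tilde\bt_x=\gamma_x\bt_{\pi(x)}$. Then $\nu(\gamma_x)=\ell_x$, and $\tilde\bt_x=\bt_x$ on $\cF$.

Solving the relation at $x$ for $\tilde\bt_x$ gives $\tilde\bt_x=\sum_{x\to y}g_{yx}\tilde\bt_y$ with $\nu(g_{yx})\ge d_{yx}$, and with $g_{x^\circ x}=1$ for $x\in\cC\setminus\cB$. These are the equations \eqref{eq:col} of a structured $\tilde G$. Their solution is unique, so the $\tilde\bt_k$ are the columns of $C\tilde T$.

\section*{Proof of Lemma~\ref{lem:inv}}
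Put $h=\pi(j)$, $\cP'=\pi\cP$ and $\cQ'=\pi\cQ$. Since $\pi$ preserves $b$, it commutes with $\cl$. Also, $\cP\subseteq\cl\cP'$ implies $\cl\cP=\cl\cP'$, and likewise for $\cQ$.

\emph{Sufficiency.} If $\cP\subseteq\cl\cQ$, then also $\cP'\subseteq\cl\cQ$. In this case both $f(\pi)$ and $f(\mathrm{id})$ equal $\pm[\alpha:\beta\,|\,\cQ]$, with the sign of \eqref{eq:f}. Otherwise, $\bt_h-c\,\bt_j$ is spanned by the vectors of $\cl\cP\cap\cl\cQ$ for some $c\neq0$. Passing from $\mathrm{id}$ to $\pi$ divides the numerator and the denominator of \eqref{eq:f} by $c$.

\emph{Preparation for necessity.} The equations \eqref{eq:ext} are $L$ independent relations among $L+|\cC|$ vectors of rank $|\cC|$, so they generate all relations. Let $X$ be their coefficient matrix. Its row $r$ has support $\cA_r$. Each column has at most one nonzero constant entry, and the other nonzero entries are distinct modules up to sign.

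Multiply each column by a new indeterminate and divide the corresponding vector by it. This multiplies $f(\pi)$ and $f(\mathrm{id})$ by the same factor, and makes the nonzero entries $X_{ru}$ algebraically independent over $\mathbb{Q}$. All brackets are determined by the row space of $X$. We may therefore work in the field of rational functions of the $X_{ru}$ and differentiate. Three facts are needed.

(F1) \emph{If $X'$ is a submatrix of $X$, $\mu^\top X'=0$ and $X'\varphi=0$, then $\mu_r\varphi_u=0$ whenever $X'_{ru}\ne0$.} To see this, differentiate $X'\varphi=0$ with respect to $X_{ru}$ and multiply by $\mu^\top$.

(F2) \emph{If $\mu^\top X$ is supported in $\cS$ and $\mu_r\neq0$, then $\cA_r\subseteq\cl\cS$.} Indeed, for $u\notin\cl\cS$ there is a $\varphi$ with $X\varphi=0$ that vanishes on $\cS$ but not at $u$. Apply (F1) to the columns outside $\cS$.

(F3) Let $h\notin\cl\cS$ and $x\in\cl(\cS\cup\{h\})$. Choose $\varphi$ with $X\varphi=0$, $\varphi=0$ on $\cS$ and $\varphi_h=1$, so that $\varphi_x=[x:h\,|\,\cS]$. Choose $\mu$ such that $\mu^\top X-\delta_x+\varphi_x\delta_h$ is supported in $\cS$, where $\delta_x,\delta_h$ are unit rows. Take $\mu=0$ if $x=h$. We call $(\varphi,\mu)$ a \emph{pair for} $(x,\cS)$. Differentiating $X\varphi=0$ and multiplying by $\mu^\top$ gives
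\begin{equation}\label{eq:der}
\partial\varphi_x/\partial X_{ru}=-\mu_r\varphi_u,\qquad u\in\cA_r .
\end{equation}
By (F2), $\mu_r\ne0$ implies $\cA_r\subseteq\cl(\cS\cup\{h\})$. Therefore
\begin{equation}\label{eq:zero}
\mu_r\neq0,\ u\in\cA_r,\ \varphi_u=0\ \Longrightarrow\ u\in\cl\cS .
\end{equation}

Now assume $f(\pi)=f(\mathrm{id})$. Give the index $0$ to the row that contains the target module. Its support is the disjoint union of $\{\alpha,j\}$ and $\cP$, so $[\alpha:j\,|\,\cP]=-X_{0j}/X_{0\alpha}$. Let $(\varphi,\mu)$ be a pair for $(\alpha,\cP')$. Since $f(\mathrm{id})\ne0$, we have $\varphi_\alpha\neq0$.

\emph{Step 1: $\cl\cQ'=\cl\cQ$, and}
\begin{equation}\label{eq:star}
X_{0\alpha}\varphi_\alpha+X_{0j}[j:h\,|\,\cQ]=0 .
\end{equation}
If $j\in\cB$, then $h=j=\beta$ and $\cQ=\emptyset$, and both statements are immediate.

Otherwise $\beta=j^\circ$ occurs only in row $j$, whose support is $\{\beta,j\}\cup\cQ$. Let $(\chi,\xi)$ be a pair for $(\beta,\cQ')$. Column $\beta$ shows that $\xi_j\neq0$ and $\mu_j=0$. The assumption reads
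\[
\varphi_\alpha=\frac{X_{0j}X_{j\beta}}{X_{0\alpha}X_{jj}}\,\chi_\beta .
\]
Differentiate with respect to $X_{jk}$, $k\in\cQ$. By \eqref{eq:der}, $\chi_k=0$, and by \eqref{eq:zero}, $\cQ\subseteq\cl\cQ'$. Thus the closures agree. Row $j$ gives $X_{j\beta}\chi_\beta=-X_{jj}\chi_j$ with $\chi_j=[j:h\,|\,\cQ]$, and \eqref{eq:star} follows.

If $\cP\subseteq\cl\cQ$, the proof is complete. Assume from now on that $\cP\not\subseteq\cl\cQ$, and let $(\psi,\mu')$ be a pair for $(j,\cQ)$.

\emph{Step 2: $\cl\cP'=\cl\cP$.} Put $Y=X_{0\alpha}\mu$, $Z=X_{0j}\mu'$ and
\[
\omega=X_{0\alpha}\varphi_\alpha=-X_{0j}\psi_j\neq0 .
\]
Differentiating \eqref{eq:star} gives, for $u\in\cA_r$,
\begin{equation}\label{eq:diff}
Y_r\varphi_u+Z_r\psi_u=
\begin{cases}\varphi_\alpha,&(r,u)=(0,\alpha),\\ \psi_j,&(r,u)=(0,j),\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
If $Z_0=0$, then $Y_0=1$ and $\varphi$ vanishes on $\cP$. By \eqref{eq:zero}, $\cP\subseteq\cl\cP'$, as required.

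Suppose that $Z_0\ne0$. We derive a contradiction. By \eqref{eq:zero}, some $k\in\cP$ has $\psi_k\ne0$, and then $Y_0\varphi_k\neq0$. With $\kappa=-Z_0/Y_0$, row $0$ of \eqref{eq:diff} says that $\varphi=\kappa\psi$ on $\cP$ and
\begin{equation}\label{eq:special}
Y_0(\varphi_\alpha-\kappa\psi_\alpha)=\varphi_\alpha,\qquad Y_0(\varphi_j-\kappa\psi_j)=\psi_j .
\end{equation}

Put $M_{ru}=Y_rX_{ru}\varphi_u$. All row sums of $M$ are zero. Its column sums are $\omega$ at $\alpha$, $-\omega$ at $h$, and zero elsewhere. Join row $r$ to column $u$ whenever $M_{ru}\ne0$, except at the positions $(0,\alpha)$ and $(0,j)$. Let $\cK$ be the connected component of row $0$ in this bipartite graph. It contains column $k$.

By \eqref{eq:diff}, $\varphi_u/\psi_u=-Z_r/Y_r$ along every edge of this graph. Hence $\varphi=\kappa\psi$ on all columns of $\cK$, and \eqref{eq:special} shows that the columns $\alpha$ and $j$ are not in $\cK$. Put $\sigma=X_{0\alpha}\varphi_\alpha+X_{0j}\varphi_j$. Summing $M$ over the rows of $\cK$ gives
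\[
Y_0\sigma=\begin{cases}\omega,&\text{if column $h$ is in }\cK,\\ 0,&\text{otherwise}.\end{cases}
\]

In the second case $\sigma=0$. The restrictions of $Y$ and $\varphi$ are then a left and a right null vector of the submatrix of $X$ on $\cK$. Since $Y_0\varphi_k\ne0$, this contradicts (F1).

In the first case $\kappa=\varphi_h/\psi_h=1$. Row $0$ of $X(\varphi-\psi)=0$ then gives $X_{0\alpha}\psi_\alpha+X_{0j}\psi_j=\sigma$, so $X_{0\alpha}\psi_\alpha=\sigma+\omega$. The first equation of \eqref{eq:special}, multiplied by $X_{0\alpha}$, becomes $-Y_0\sigma=\omega$. Hence $2\omega=0$, again a contradiction.

\emph{Step 3: $h\in\cl(\{j\}\cup(\cl\cP\cap\cl\cQ))$.} We may assume $h\neq j$. By Step 2, $\varphi$ vanishes on $\cP$. Row $0$ and \eqref{eq:star} then give $\varphi_j=\psi_j$. Let $(\varphi,\mu'')$ be a pair for $(j,\cP)$. By \eqref{eq:der},
\[
\mu''_r\varphi_u=\mu'_r\psi_u,\qquad u\in\cA_r .
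\]
Let $\mathcal{I}$ be the set of rows in which one of these products is nonzero, and let $\zeta$ be the combination of these rows of $X$ with the coefficients $\mu''_r$.

On the columns with $\varphi_u\neq0$, $\zeta$ agrees with $\mu''^\top X$, so there it is nonzero exactly at $j$ and $h$. If $\varphi_u=0$ and $\zeta_u\ne0$, then $u\in\cA_r$ for some $r\in\mathcal{I}$. Both $\mu''_r$ and $\mu'_r$ are nonzero, so $\psi_u=0$, and \eqref{eq:zero} gives $u\in\cl\cP\cap\cl\cQ$. The relation $\zeta$ therefore expresses $\bt_h$ by $\bt_j$ and the vectors of $\cl\cP\cap\cl\cQ$.

\section*{Proof of Theorem~\ref{thm:main}}
Suppose that the three conditions hold. For almost all $\theta$, $G$ is regular and every equivalent model satisfies \eqref{eq:match}. By Lemma~\ref{lem:real}, $\pi$ and the offsets $\nu(\gamma_k)$ form an admissible relabeling, so $\pi$ preserves the edge. Lemmas~\ref{lem:formula} and \ref{lem:inv} give $\tilde G_{ji}=G_{ji}$.

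Conditions 1) and 2) are necessary by Theorem~\ref{thm:finite}. Suppose that they hold and that an admissible $(\pi,\ell)$ violates 3). Let $\Theta^*$ be the set of parameter vectors, stable or not, that satisfy the variance requirement and have a regular $G$. For each $\theta\in\Theta^*$, Lemmas~\ref{lem:formula}--\ref{lem:inv} give a structured $\tilde G$ that satisfies \eqref{eq:match} with $\nu(\gamma_k)=\ell_k$ and has $\tilde G_{ji}\ne G_{ji}$.

To obtain stability, replace $z$ by $nz$ in all transfer functions, where $n$ is a positive integer. This preserves relative degrees, monicity, \eqref{eq:match} and $\tilde G_{ji}\neq G_{ji}$, and it divides all finite poles by $n$. It acts on $\theta$ as an invertible linear map $D_n$. By Theorem~\ref{thm:noise}, for large $n$ the vector $D_n\theta$ lies in the set $\Theta_0\subseteq\Theta$ of parameters that admit an equivalent model with a different module. Thus
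\[
\Theta^*\subseteq\bigcup_{n\ge1}D_n^{-1}\Theta_0 .
\]
Since $\Theta^*$ has positive measure, $\Theta_0$ is not a null set.

\section*{Proof of Theorem~\ref{thm:hard}}
\emph{Membership in coNP.} Conditions 1) and 2) are checked in polynomial time. A violation of 3) is certified by a relabeling $(\pi,\ell)$, which is verified by flow computations. It remains to bound the size of $\ell$.

Fix $\pi$ and the optimal linkings required in Definition~\ref{def:adm}. Their optimality is a system of linear inequalities in $\ell$, with coefficients $0,\pm1$ and right-hand sides bounded by the sum of all delays. If such a system has an integer solution, it has one of polynomial bit length, irrespective of the number of inequalities \cite[Section~17.1]{Schrijver}.

\emph{Hardness.} We reduce from the NP-complete set splitting problem \cite[SP4]{GJ}. Given nonempty subsets $S$ of $\{1,\dots,n\}$, it asks for a coloring of the elements by $1$ and $2$ in which each $S$ contains both colors. Construct the following acyclic graph with unit delays and $\cH=\cW$.
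\begin{itemize}
\item The measured nodes are $j,c_0,c_1,\dots,c_n,o_1,o_2$. They have no out-going edges.
\item Node $i$ has edges to $j$ and $k$. Nodes $k$ and $h$ each have edges to $j$ and $c_0$.
\item For $a=1,2$, node $o_a'$ has an edge to $o_a$.
\item For $1\le m\le n$ and $A\subseteq\{1,2\}$, node $x_m^A$ has edges to $c_m$, to $o_a$ for $a\in A$, and to $o_a'$ for $a\notin A$. It also has an edge to $h$ if $|A|=1$, and to $k$ otherwise. We write $x_m$ for $x_m^{\{1,2\}}$.
\item For each given $S$, node $y_S$ has edges to $j$ and $c_0$, and to $x_m$ and $c_m$ for all $m\in S$.
\end{itemize}
All nodes except $k$, $h$ and the $x_m^A$ are excited. Then $\cP=\{k\}$ and $\cQ=\emptyset$, and conditions 1) and 2) hold. Since $\cC\subseteq\cB$, admissibility means that \eqref{eq:lattice} holds with $y=x$ at each non-terminal $x$.

The only unexcited nodes whose vectors lie in the span of $\bu_j,\bu_{c_0}$ are $k$ and $h$. Hence an admissible $\pi$ has $\pi(k)\in\{k,h\}$. As $\bt_k$ and $\bt_h$ are independent, $\pi$ fails to preserve the edge exactly when $\pi(k)=h$. We show that such an admissible relabeling exists if and only if the sets can be split.

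Suppose that it exists. The condition at $x_m$ puts $\bt_{\pi(x_m)}$ in the span of $\bt_h,\bu_{c_m},\bu_{o_1},\bu_{o_2}$. Since $h$ is already the image of $k$, we get $\pi(x_m)=x_m^{\{a\}}$ for some $a$. Give $m$ this color. The $c_m$-component of the same condition shows that $\ell_{x_m}\ge0$.

If all elements of some $S$ had the color $a$, the condition at $y_S$ would force the $o_{3-a}$-component of $\bt_{y_S}$ to have relative degree at least $3$. By Lemma~\ref{lem:minor}, its relative degree is $2$. So every $S$ is split.

Conversely, take a coloring that splits all sets. Let $\pi$ exchange $k$ with $h$. For each $m$, with color $a$, let it exchange $x_m$ with $x_m^{\{a\}}$, and $x_m^\emptyset$ with $x_m^{\{3-a\}}$. Let $\ell=1$ at $x_m^A$ for $A\neq\{1,2\}$, and $\ell=0$ elsewhere. We verify \eqref{eq:lattice} at each affected node.
\begin{itemize}
\item At $k$ and $h$, it holds because $\bt_k$ and $\bt_h$ are strictly proper combinations of $\bu_j$ and $\bu_{c_0}$.
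\item At $i$, it holds because $\bt_k$ is a combination of $\bt_h$ and $\bu_j$ with proper coefficients.
\item At $x_m^A$, the image has an edge to $h$ if $x_m^A$ has one to $k$, and vice versa. The $o_1$- and $o_2$-components of its vector have relative degree at least $1$, which suffices at $x_m$. At the other three nodes the offset raises this to at least $2$, which suffices for an edge to $o_a'$.
\item At $y_S$, choose $m,m'\in S$ with the colors $1$ and $2$. The $(o_1,o_2)$-components of $\bt_{\pi(x_m)}$ and $\bt_{\pi(x_{m'})}$ form $z^{-1}$ times a proper matrix that is diagonal and invertible at infinity. A combination of these two vectors with strictly proper coefficients therefore matches the $(o_1,o_2)$-components of $\bt_{y_S}$. The remainder is strictly proper and is supported on the measured out-neighbors of $y_S$.
\end{itemize}
The relabeling is admissible. By Theorem~\ref{thm:main}, $G_{ji}$ is generically identifiable if and only if the sets cannot be split.

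\end{document}
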